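# Locality of linear-quadratic network control by diagonal rescaling

Claude

*Autonomous unpublished manuscript*

**Duan, Nishikawa, and Motter base their theory of scalable network control on one result: if the couplings and costs of a linear network decay sub-exponentially with distance, then the optimal stabilizing feedback and its responses decay at the same rate. Their derivation invokes two theorems on Banach algebras. We give a short proof that needs neither. For each pair of nodes, we construct a diagonal change of coordinates that magnifies the interaction between them by the full decay factor, up to a constant, but barely moves the system matrices. A perturbation estimate then completes the argument. The proof covers every finite network, and every infinite network satisfying a neighborhood growth condition. Its constants depend only on the decay, growth, and closed-loop stability bounds, and not otherwise on network size. An example shows that size-independent constants are impossible without a growth restriction.**

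A large network can be controlled with local information when the best action at each node depends only weakly on distant nodes. The central theoretical result of Duan, Nishikawa, and Motter [1] is that this happens in *localized* networks. If the coefficients of the Riccati equation decay off the diagonal like the reciprocal of

$$v(z)=e^{\alpha z^\beta}(1+z)^q,\qquad \alpha>0,\quad 0<\beta<1,\quad q>1, \tag{1}$$

then so do its stabilizing solution, the optimal control actions, and the state responses. This is Lemma 1 of their supplement together with their section on optimal responses, and it is the theorem we reprove. The difficulty is to keep the *same* function $v$ in the conclusion.

The derivation in [1] combines the inverse-closedness theorem of Gröchenig and Leinert [2], which extends Jaffard's theorem [3], with Curtain's theorem on Riccati equations in Banach algebras [4], which extends Bunce's [5]. Motee and Sun [6] give a self-contained route for subsets of $\mathbb Z^d$, building on Sun's approach to inverse-closedness [7]. They establish in turn a differential norm inequality, inverse-closedness, spectral invariance, and the Riccati theorem. For discrete-time systems with finite-range couplings, Shin et al. [8] obtain exponential decay of the gain from the inverse of a space-time optimality matrix, and Zhou and Matias [9] prove joint decay of the responses in space and time.

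Our starting point is instead the method of Combes and Thomas [10], which conjugates an operator by a diagonal weight. Related scalings have been used for exponential decay in optimal control [11]. For long-range matrices, the usual estimate with a weight centered at one node loses part of the rate. For example, the resolvent bound of Bols [12, Proposition 3.4], which is the closest to our argument, gives up $d+1$ powers of the distance on $\mathbb Z^d$. We avoid this loss by using a weight with two centers. We also conjugate the Riccati equation itself, so no theorem on inverses is needed to localize its solution. The whole argument consists of Lemma 1 and the proof of Theorem 1 below. Its tools are the Cauchy–Schwarz and Grönwall inequalities and the intermediate value theorem.

## Locality and Diagonal Rescaling

### Setting and Elementary Facts

Let $\mathcal N$ be a finite or countable set of nodes with a metric $\rho_{kl}$, and let $\mathcal N_k(\tau)=\{l:\rho_{kl}\le\tau\}$. Components at infinite distance decouple and can be treated separately. Each node carries a Euclidean state space of any finite dimension. Block matrices act on the $\ell^2$ sum of these spaces, and $\|\cdot\|$ is the operator norm. A matrix $M$ is *$\kappa$-localized* if

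$$\|M_{kl}\|\le \kappa/v(\rho_{kl})\qquad\text{for all }k,l,$$

and *localized* if this holds for some $\kappa>0$.

We allow any continuous increasing $v$ with $v(0)=1$ and $v(\infty)=\infty$ such that $\log v$ is concave and $z^{-1}\log v(z)\to0$. This includes Eq. **1**. By concavity, for each $r\ge0$,

$$v(z+r)/v(z)\ \text{ is nonincreasing in }z,\text{ starts at }v(r),\text{ and tends to }1. \tag{2}$$

Set $g(z)=v(2z)/v(z)^2$, so that $g\ge1/v$. For $y\le z$, Eq. **2** shows that $v(2z)/v(y+z)$ and $v(y+z)/v(2y)$ are both at most $v(z)/v(y)$. Hence $g$ is nonincreasing, and

$$v(y+z)\le v(y)\,v(z)\,g(\min\{y,z\}). \tag{3}$$

Also $g(z)\to0$. Otherwise $cv(2z)\ge(cv(z))^2$ for some $c>0$ and all $z$, and iteration would make $v$ grow exponentially.

The geometry of the network enters only through the following condition, which is assumed in all results below.

**Condition 1.** *There is a function $\sigma:[0,\infty)\to(0,\infty)$ with $\sigma(r)\to0$ as $r\to\infty$ such that*

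$$\sum_l g(\max\{r,\rho_{kl}\})\le\sigma(r)\qquad\text{for all }k\text{ and }r.$$

Every network of $N<\infty$ nodes, and hence every network in [1], satisfies this with $\sigma=Ng$. On one finite network, however, every matrix is localized, so the substance of a locality theorem lies in what its constants depend on. For Eq. **1**, a single $\sigma$ serves all finite or infinite networks with

$$|\mathcal N_k(\tau)|\le V_0e^{\alpha'\tau^\beta},\qquad 0\le\alpha'<(2-2^\beta)\alpha. \tag{4}$$

Indeed, $g(z)\le e^{-(2-2^\beta)\alpha z^\beta}$, so by dominated convergence we can take $\sigma(r)=V_0\sum_{n\ge0}e^{\alpha'(n+1)^\beta}g(\max\{r,n\})$. In particular, polynomial growth of any degree is allowed. SI Text 1 shows that the threshold $(2-2^\beta)\alpha$ cannot be raised.

We use two standard estimates. The first is the Schur test: if $\|M_{kl}\|\le\sqrt{\xi_{kl}\eta_{kl}}$, where the row sums of $\xi\ge0$ and the column sums of $\eta\ge0$ are at most $b$, then $\|M\|\le b$. It follows by applying Cauchy–Schwarz to $\sum_{k,l}(\sqrt{\xi_{kl}}\|x_k\|)(\sqrt{\eta_{kl}}\|y_l\|)$. Thus a $\kappa$-localized matrix has norm at most $\kappa\sigma(0)$.

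The second follows from variation of constants and Grönwall's inequality. If $\|e^{At}\|\le\mu e^{-\omega t}$ for all $t\ge0$, then

$$\|\widetilde A-A\|\le\frac{\omega}{2\mu}\quad\Longrightarrow\quad\|e^{\widetilde At}\|\le\mu e^{-\omega t/2}. \tag{5}$$

### Constructing the Two-Center Weight

Fix two nodes $i,j$ and a number $a\ge0$. Let $D$ multiply the state of node $k$ by

$$d_k=\sqrt{\frac{v(a+\rho_{kj})}{v(a+\rho_{ki})}},\qquad\text{and write}\qquad M'=DMD^{-1}.$$

By Eq. **2** and the triangle inequality, $d_k^{\pm2}\le v(a+\rho_{ij})/v(a)$. Also, increasing $a$ by $h$ changes $d_k^2$ by a factor between $1/v(h)$ and $v(h)$. Hence $D$ and $D^{-1}$ are bounded, depend norm-continuously on $a$, and tend to $I$ as $a\to\infty$.

Since $d_i/d_j=v(a+\rho_{ij})/v(a)$, every bounded matrix satisfies

$$\|M_{ij}\|\le\frac{v(a)\,\|M'\|}{v(\rho_{ij})}. \tag{6}$$

To prove that $M$ is localized, it is therefore enough to bound $\|M'\|$ for one value of $a$, uniformly in $i,j$. Conversely, the rescaling hardly changes a localized matrix.

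**Lemma 1.** *For each $\varepsilon>0$ there is $a_0=a_0(v,\sigma,\kappa,\varepsilon)$ such that $\|M'-M\|\le\varepsilon$ for all $a\ge a_0$, all $i,j$, and all $\kappa$-localized $M$.*

*Proof.* We have $M'_{kl}=\sqrt{\xi_{kl}\eta_{kl}}\,M_{kl}$, where

$$\xi_{kl}=\frac{v(a+\rho_{kj})}{v(a+\rho_{lj})},\qquad \eta_{kl}=\frac{v(a+\rho_{li})}{v(a+\rho_{ki})}.$$

Take $0\le r\le a$ and split $M=M_{\rm near}+M_{\rm far}$ according to whether $\rho_{kl}\le r$ or $\rho_{kl}>r$.

For near pairs, Eq. **2** places $\xi_{kl}$ and $\eta_{kl}$ in $[\theta^{-1},\theta]$, where $\theta=v(a+r)/v(a)$. So $M'_{\rm near}-M_{\rm near}$ has norm at most $(\theta-1)\kappa\sigma(0)$.

For far pairs, the inequality $a+\rho_{kj}\le\rho_{kl}+(a+\rho_{lj})$ and Eq. **3** give

$$\frac{\xi_{kl}}{v(\rho_{kl})}\le g(\min\{\rho_{kl},\,a+\rho_{lj}\})\le g(\max\{r,\rho_{kl}\})+g(\max\{r,\rho_{lj}\}).$$

The sum over $l$ is at most $2\sigma(r)$. Exchanging $k\leftrightarrow l$ and $i\leftrightarrow j$ gives the same bound for the sum of $\eta_{kl}/v(\rho_{kl})$ over the nodes $k$ far from $l$. The Schur test yields $\|M'_{\rm far}\|\le2\kappa\sigma(r)$, and also $\|M_{\rm far}\|\le\kappa\sigma(r)$. Altogether,

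$$\|M'-M\|\le3\kappa\sigma(r)+\kappa\sigma(0)\left(\frac{v(a+r)}{v(a)}-1\right).$$

Choose $r$ to make the first term at most $\varepsilon/2$, and then $a_0\ge r$ to do the same for the second. ∎

The center $j$ controls the row sums and the center $i$ controls the column sums. Taking the geometric mean of the two weights is the device familiar from Stein–Weiss interpolation [13].

### First Consequences

Products of localized matrices are localized, by Lemma 1, Eq. **6**, and $(M_1M_2)'=M_1'M_2'$.

If $M$ is localized and $\|M^{-1}\|\le\nu$, take $\varepsilon=1/(2\nu)$. The Neumann series gives $\|(M^{-1})'\|=\|(M')^{-1}\|\le2\nu$, so $M^{-1}$ is $2\nu v(a_0)$-localized. For $v(z)=(1+z)^q$ on $\mathbb Z^d$ with $q>d$, Condition 1 holds because $g\le2^q/v$, and we recover Jaffard's theorem with no loss of exponent.

## Controllability Gramians

Consider $\dot x=Cx+Bu$ with $C$ and $BB^T$ localized. The Gramian $W^t=\int_0^te^{Cs}BB^Te^{C^Ts}\,ds$ satisfies

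$$(W^t)'=\int_0^te^{C's}(BB^T)'e^{(C^T)'s}\,ds.$$

Lemma 1 bounds this uniformly in $i,j$, so $W^t$ is localized. If $C$ is exponentially stable, Eq. **5** extends the bound to $t=\infty$. The same argument applies to any Lyapunov equation with localized data and exponentially stable $C$.

SI Text 2 gives a short proof of the result of [1] that the smallest eigenvalue of the Gramian can be approximated within one neighborhood. It also shows that the constant in that result need not be uniform in network size.

## Optimal Control

### Decay of the Feedback and the Responses

The cost $J=\int_0^\infty(x^TQx+u^TRu)\,dt$, with $Q\succeq0$ and $R\succ0$, leads to the Riccati equation

$$F(P):=C^TP+PC-PGP+Q=0,\qquad G=BR^{-1}B^T. \tag{7}$$

A bounded symmetric solution is *stabilizing* if $A=C-GP$ is exponentially stable. We can then fix $\mu\ge1$ and $\omega>0$ with

$$\|P\|\le\mu,\qquad\|e^{At}\|\le\mu e^{-\omega t}\quad(t\ge0). \tag{8}$$

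The stabilizability and detectability assumed in [1] are the standard conditions for such a solution to exist [14]. We use only its existence.

The optimal gain is $K=-R^{-1}B^TP$. The state and control responses to a disturbance at node $j$ are the $j$th block columns of $e^{At}$ and $Ke^{At}$. The Laplace transforms of these matrices are $\Phi(s)=(sI-A)^{-1}$ and $H(s)=K\Phi(s)$.

**Theorem 1.** *Assume Condition 1, which is automatic for a finite network. Let $C$, $G$, and $Q$ be $\kappa$-localized, and let $P$ be a stabilizing solution of Eq. **7** with the bounds in Eq. **8**. There is $c=c(v,\sigma,\kappa,\mu,\omega)$ such that, for all $i,j$ and $t\ge0$,*

$$\|P_{ij}\|+\|[BK]_{ij}\|\le\frac{c}{v(\rho_{ij})},\qquad \|[e^{At}]_{ij}\|+\|[BKe^{At}]_{ij}\|\le\frac{c\,e^{-\omega t/2}}{v(\rho_{ij})}.$$

*The matrices $\Phi(s)$ and $BH(s)$ are localized for every $s$ outside the spectrum of $A$, with constant $2c/\omega$ when $\operatorname{Re}s\ge0$. If $R^{-1}B^T$ is also $\kappa$-localized, the same holds with $K,H$ in place of $BK,BH$.*

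*Proof.* Put $\gamma=\kappa\sigma(0)\ge\|G\|$ and

$$\delta=\min\left\{1,\frac{\omega}{4\mu^2\gamma}\right\},\qquad\varepsilon=\frac{\omega\delta}{4\mu^2(\mu+2)^2}.$$

Take $a_0$ from Lemma 1. Fix $i,j$, let $a\ge a_0$, and set $Y=P'-P$. We claim that

$$\|Y\|\le\delta\quad\Longrightarrow\quad\|Y\|\le\delta/4. \tag{9}$$

Conjugating Eq. **7** gives $(C^T)'P'+P'C'-P'G'P'+Q'=0$. Each coefficient has moved by at most $\varepsilon$, so

$$\|F(P')\|\le\varepsilon(1+\|P'\|)^2.$$

On the other hand, expanding $F$ around $P$ gives $F(P')=A^TY+YA-YGY$. Integrating the derivative of $e^{A^Tt}Ye^{At}$ therefore yields

$$Y=-\int_0^\infty e^{A^Tt}\big(F(P')+YGY\big)e^{At}\,dt.$$

If $\|Y\|\le\delta$, it follows that

$$\|Y\|\le\frac{\mu^2}{2\omega}\big(\varepsilon(\mu+2)^2+\gamma\delta^2\big)\le\frac\delta4,$$

which proves Eq. **9**.

Now $\|Y\|$ is continuous in $a\in[a_0,\infty)$, tends to zero as $a\to\infty$, and never lies in $(\delta/4,\delta]$. Hence $\|Y\|\le\delta/4$ at $a=a_0$, a value that does not depend on $i,j$. At this value,

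$$\|P'\|\le\mu+1,\qquad\|(BK)'\|=\|G'P'\|\le(\gamma+\varepsilon)(\mu+1).$$

Moreover, $A'-A=(C'-C)-(G'-G)P'-GY$ has norm at most $\varepsilon(\mu+2)+\gamma\delta\le\omega/(2\mu)$. By Eq. **5**,

$$\|(e^{At})'\|=\|e^{A't}\|\le\mu e^{-\omega t/2}.$$

Applying Eq. **6** to $P$, $BK$, $e^{At}$, and $BKe^{At}$ proves the two stated inequalities. Integrating the second against $|e^{-st}|$ gives the bound for $\operatorname{Re}s\ge0$. For any other $s$ outside the spectrum, $sI-A=sI-C-BK$ is localized, and hence so are its inverse $\Phi(s)$ and the product $BK\Phi(s)$.

Finally, if $R^{-1}B^T$ is $\kappa$-localized, rescale the inputs of node $k$ by $d_k$ as well. Then $K'=-(R^{-1}B^T)'P'$ obeys the same bound as $(BK)'$. ∎

The residual estimate behind Eq. **9** is the usual one in Riccati sensitivity analysis [15]. Lemma 1 converts it into a statement about spatial decay.

### Guarantees for Locally Designed Controllers

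In Algorithm 3 of [1], each node $i$ solves the Riccati equation restricted to a set $\mathcal S_i\supseteq\mathcal N_i(\tau)$ and keeps its own block row of the gain. Let $\widetilde K$ consist of these rows, padded with zeros, and put

$$T(\tau)=\sup_k\sum_{l:\rho_{kl}>\tau}\frac1{v(\rho_{kl})}\le\sigma(\tau).$$

**Corollary 1.** *In the setting of Theorem 1, let $B$ and $R$ be block diagonal with $\|B\|,\|R\|,\|R^{-1}\|\le\mu$. Suppose that every restricted problem has a stabilizing solution satisfying Eq. **8**. There are $c$ and $\tau_0$, depending only on $v,\sigma,\kappa,\mu,\omega$, such that $\|\widetilde K-K\|\le cT(\tau)$ and, for $\tau\ge\tau_0$, the gain $\widetilde K$ stabilizes the full network with*

$$0\le J(\widetilde K)-J(K)\le c\,T(\tau)^2\|x(0)\|^2.$$

The proof is in SI Text 3, which also verifies the assumption on the restricted problems for finite networks with $G$ and $Q$ uniformly positive definite.

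## Discussion

Under Condition 1, Lemma 1 and Eq. **6** together characterize locality: a bounded matrix is localized exactly when $\sup_{i,j}\|M'-M\|\to0$ as $a\to\infty$. Inverses, Gramians, and stabilizing Riccati solutions thus inherit locality for one reason. Their defining equations survive conjugation, and their solutions are stable under small perturbations.

The proof also shows what must be checked before locality is used to claim scalability. Along a family of networks, the neighborhood growth and the bounds in Eq. **8** should be controlled together with $\kappa$. The construction of the information distance in [1] provides $\kappa$, but it does not by itself provide the others.

## Supplementary Text

### S1. Necessity of a Growth Restriction

Let $v$ be as in Eq. **1** and let $r\ge1$. Join each of two nodes $i,j$ to $n$ relay nodes by edges of length $r$, where $1\le n\le v(r)^2/2$. Use the geodesic metric, so that $\rho_{ij}=2r$. With $E$ the adjacency matrix, set

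$$C=-I+E/v(r),\qquad B=R=Q=I.$$

This metric is precisely the information distance that [1] assigns to $C$. The stabilizing solution is $P=C+(C^2+I)^{1/2}=f(E/v(r))$, where $f(x)=x-1+\sqrt{(x-1)^2+1}$, and $A=-(C^2+I)^{1/2}$.

The nonzero eigenvalues of $E/v(r)$ are $\pm b$, with $b=\sqrt{2n}/v(r)\le1$. We can therefore take $\kappa=\mu=\omega=1$. The two corresponding unit eigenvectors have entries $1/2$ at both $i$ and $j$. Since $f''\ge5^{-3/2}>1/12$ on $[-1,1]$,

$$P_{ij}=\frac{f(b)+f(-b)-2f(0)}4\ge\frac{b^2}{48},\qquad\text{so}\qquad v(\rho_{ij})P_{ij}\ge\frac{n\,g(r)}{24}.$$

Choose $n=\lfloor e^{\alpha'r^\beta}\rfloor$ with $(2-2^\beta)\alpha<\alpha'<\alpha$. Then $|\mathcal N_k(\tau)|\le3e^{\alpha'\tau^\beta}$ for all $k$ and $\tau$, but $ng(r)\to\infty$ as $r\to\infty$. No size-independent constant exists above the threshold in Eq. **4**.

Finally, link the nodes $i$ of the examples $r=1,2,\dots$ in a chain, using edges of length one that carry no coupling. The resulting infinite network has localized data and a stabilizing solution that is not localized.

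### S2. Approximating the Smallest Gramian Eigenvalue

Let the network be finite, and let $W$ be symmetric and $\kappa$-localized. Write $W[\mathcal M]$ for the principal submatrix on a node set $\mathcal M$, and put $V=W-\lambda_{\min}(W)I\succeq0$. As in [1], choose $i\in\mathcal M$ such that $V[\mathcal M]$ is singular and $V[\mathcal M\setminus\{i\}]$ is invertible or empty. Any minimal set with $V[\mathcal M]$ singular will do. Let $U$ be the inverse of $V[\mathcal M\setminus\{i\}]$, padded with zeros.

**Proposition 1.** *There is $c=c(v,\sigma,\kappa,\|U\|)$ such that, for all $\tau\ge0$,*

$$0\le\lambda_{\min}(W[\mathcal N_i(\tau)])-\lambda_{\min}(W)\le c/v(2\tau).$$

This implies the $O(v(\tau)^{-1})$ estimate of [1].

*Proof.* The lower bound is the Rayleigh principle. For the upper bound, let $x\neq0$ be a null vector of $V[\mathcal M]$, padded with zeros. Its block $x_i$ is nonzero, so we can normalize $\|x_i\|=1$. Since $x^TVx=0$ and $V\succeq0$, we have $Vx=0$.

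For $k\ne i$, we have $x_k=-[UV]_{ki}x_i$. The matrix $V$ is $\kappa(1+\sigma(0))$-localized, and Condition 1 passes to subsets. The results on inverses and products therefore give $\|x_k\|\le c_1/v(\rho_{ik})$.

Split $x=y+z$ into its parts inside and outside $\mathcal N_i(\tau)$. Then $\|y\|\ge1$ and $Vy=-Vz$, so

$$y^TVy=z^TVz\le c_1^2\|V\|\sum_{k:\rho_{ik}>\tau}\frac{g(\rho_{ik})}{v(2\rho_{ik})}\le\frac{c_1^2\|V\|\sigma(0)}{v(2\tau)}.$$

Using $y$ as a test vector completes the proof. ∎

For $v$ as in Eq. **1**, the dependence on $\|U\|$ cannot be dropped. On a path of $N$ nodes with $\rho_{kl}=|k-l|$, let $W$ be $3I$ plus the adjacency matrix. This is the infinite-horizon Gramian for $B=I$ and $C=-W^{-1}/2$, a system that is localized and stable uniformly in $N$. A block of $n$ consecutive nodes has smallest eigenvalue $3-2\cos(\pi/(n+1))$. As $N\to\infty$, the error of the best neighborhood of radius $\tau$ is thus of order $\tau^{-2}$.

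### S3. Analysis of the Local Design

*Proof of Corollary 1.* Fix $i$. Let $E$ be the restriction to $\mathcal S_i$, and let $\Pi=I-E^TE$ be the projection onto the remaining nodes. Hats denote the restricted problem, as in $\widehat C=ECE^T$. The two Riccati equations read

$$C^TP+PA+Q=0,\qquad\widehat A^T\widehat P+\widehat P\widehat C+\widehat Q=0.$$

Since $G$ is block diagonal, $\widehat GE=EG$. Substitution shows that $Z=EP-\widehat PE$ satisfies

$$\widehat A^TZ+ZA=-EC^T\Pi P-(\widehat PEC+EQ)\Pi,$$

and hence

$$Z=\int_0^\infty e^{\widehat A^Tt}\big[EC^T\Pi P+(\widehat PEC+EQ)\Pi\big]e^{At}\,dt.$$

Apply Theorem 1 to both problems. Each term of the integrand has the form $X_1\Pi X_2$, where $X_1$ and $X_2$ are localized with constants $O(e^{-\omega t/2})$. Since $[\widetilde K-K]_{ij}=R_{ii}^{-1}B_{ii}^TZ_{ij}$, we obtain

$$\|[\widetilde K-K]_{ij}\|\le c_1\sum_{l:\rho_{il}>\tau}\frac1{v(\rho_{il})\,v(\rho_{lj})},$$

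with $c_1$ independent of $i$, $j$, and $\tau$. The row and column sums of the right side are at most $c_1\sigma(0)T(\tau)$, so the Schur test gives the bound on $\|\widetilde K-K\|$.

Once $\mu c_1\sigma(0)\sigma(\tau)\le\omega/(2\mu)$, Eq. **5** gives $\|x(t)\|\le\mu e^{-\omega t/2}\|x(0)\|$ under the feedback $\widetilde K$. Completing the square with Eq. **7** yields

$$J(\widetilde K)-J(K)=\int_0^\infty\|R^{1/2}(\widetilde K-K)x(t)\|^2\,dt\le\frac{\mu^3}{\omega}\|\widetilde K-K\|^2\|x(0)\|^2.\qquad∎$$

Suppose now that the network is finite and $G,Q\succeq bI$ for some $b>0$, so that a stabilizing solution $P\succeq0$ exists. Put $\gamma=\kappa\sigma(0)$. Testing Eq. **7** on a unit eigenvector of $P$ with eigenvalue $p$ gives

$$bp^2\le2\gamma p+\gamma,\qquad b\le\gamma p^2+2\gamma p.$$

These inequalities bound $p$ above and away from zero. Along optimal trajectories, $\frac{d}{dt}x^TPx\le-b\|x\|^2$, so Eq. **8** holds with constants depending only on $b$ and $\gamma$. Every restricted problem inherits $b$ and $\gamma$, and therefore satisfies the same bounds.
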